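# Sharp comparison of cyclic and simultaneous iterative methods for the split common fixed point problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much faster one of the cyclic, simultaneous and mixed algorithms for the split common fixed point problem can be than another on the same consistent problem. Speed is measured by the distance to the solution set, in the worst case over a ball of initial points. For strictly pseudocontractive mappings, in particular nonexpansive ones, we prove a comparison theorem that needs no error bound. Once the total weight of each mapping in a sweep is fixed, the best and the worst orders need the same number of sweeps to halve the distance, up to constant factors in the count and in the scale. Hence all orders have the same polynomial rate. A geometric rate for one order gives the rate $e^{-c\sqrt k}$ for the others, and this cannot be improved. For non-proportional weights the gap between halving times is at most quadratic, and for Lipschitz demicontractive mappings it is at most exponential. Both gaps occur. For demiclosed demicontractive mappings no bound exists, while for metric projections the gap is a constant for all weights.

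**Keywords:** Split common fixed point problem, demicontractive mappings, cyclic iteration, simultaneous iteration, rate of convergence.

**2010 MSC:** 47H10, 47J25, 90C25.

## 1. Introduction

The split feasibility problem of Censor and Elfving [6] and its multiple-set version [7] model inverse problems with constraints on both an unknown and its image. Censor and Segal [8] replaced the constraint sets by fixed point sets. Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Given mappings $U_1,\dots,U_t$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$, the split common fixed point problem (SCFPP) is to find

$$x^*\in\bigcap_{i=1}^t\operatorname{Fix}(U_i)\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^r\operatorname{Fix}(T_j).\tag{1.1}$$

Moudafi [12] treated one pair of demicontractive mappings. For several mappings, the usual algorithms have the form

$$u_k=x_k+\gamma A^*\sum_{j=1}^r\eta_{k,j}(T_j-I)Ax_k,\qquad x_{k+1}=(1-\alpha)u_k+\alpha\sum_{i=1}^t\xi_{k,i}U_iu_k.\tag{1.2}$$

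Each of $\eta_k$ and $\xi_k$ is either a fixed positive probability vector (simultaneous control) or runs cyclically through the unit vectors (cyclic control). This gives four algorithms. Cyclic methods were studied by Wang and Xu [19], Tang et al. [16] and Wang and Cui [18], and simultaneous methods by Tang et al. [17]. Zong and Tang [20] proved weak convergence of the two mixed algorithms without assuming continuity. In their experiments the mixed algorithms needed far fewer iterations than the other two.

This raises a question that convergence theorems do not answer: *on a given problem, how much faster can one of these algorithms be than another?*

Precise comparisons are available for linear problems. Reich and Zalas [14] compared alternating and simultaneous projections for two subspaces. Sun and Ye [15] found a gap of order $m^2$ between cyclic and randomized methods for $m$ linear equations. For nonlinear mappings, rates are usually obtained for each method separately from an error bound [1, 2, 4, 5]. Such a bound is also necessary for linear convergence in a suitable sense [10]. In the sublinear range, however, an error bound does not determine the speed, as Example 4.3 shows. The classical direct comparisons, such as the Chernoff and Kobayashi estimates (see [13]), concern one operator, and for constant step sizes they grow with the number of iterations.

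The purpose of this paper is to answer the question. Our contributions are as follows.

(i) For strictly pseudocontractive mappings, we compare the orbits of any two orders with equal total weights, uniformly in time. It follows that the order changes the *halving time* of the distance to the solution set by at most a constant factor (Theorem 3.5). Independent random control is no exception (Theorem 3.8).

(ii) We deduce that polynomial rates, taken uniformly over a ball, pass from one order to all others. Geometric rates pass only to $e^{-c\sqrt k}$ (Corollary 3.6), and this loss is real (Example 4.1).

(iii) We find the largest possible gap when the weights differ or the mappings are less regular.

The table gives the bound on the halving time of one method in terms of the halving time $h$ of another. Here $h$ is taken at a scale at most four times smaller.

| Mappings | Total weights | Bound | Proof | Sharpness |
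|---|---|---|---|---|
| strictly pseudocontractive | proportional | $O(h)$ | 3.5, 3.6 | 4.1, 4.2 |
| strictly pseudocontractive | not proportional | $O(h^2)$ | 3.9(i) | 4.3 |
| Lipschitz demicontractive | arbitrary | $e^{O(h)}$ | 3.9(ii) | 4.4 |
| demiclosed demicontractive | even if equal | none | | 4.5 |
| linearly regular, e.g. projections | arbitrary | $O(h)$ | 3.10 | |

The first row is the main result. The other upper bounds follow from short error bound arguments.

## 2. Preliminaries

Throughout, the solution set $\Omega$ of (1.1) is nonempty, and $d(x)=\operatorname{dist}(x,\Omega)$.

**Definition 2.1.** Let $\kappa\in[0,1)$. A mapping $T$ with a fixed point is *$\kappa$-strictly pseudocontractive* if
$$2\langle (I-T)x-(I-T)y,\,x-y\rangle\ge(1-\kappa)\|(I-T)x-(I-T)y\|^2$$
for all $x,y$. It is *$\kappa$-demicontractive* if this holds for all $x$ and all $y\in\operatorname{Fix}(T)$. For $\kappa=0$ these are the nonexpansive and the quasi-nonexpansive mappings. We call $T$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

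We always assume that the $U_i$ are $\beta$-demicontractive and the $T_j$ are $\mu$-demicontractive. Their fixed point sets, and hence $\Omega$, are then closed and convex. Put $m=t+r$ and

$$F_i=(1-\beta)(I-U_i),\qquad F_{t+j}=\frac{1-\mu}{\|A\|^2}A^*(I-T_j)A,$$
$$\rho_i(x)=(1-\beta)\|x-U_ix\|,\qquad \rho_{t+j}(x)=\frac{1-\mu}{\|A\|}\|Ax-T_jAx\|,$$
$$d_i(x)=\operatorname{dist}(x,\operatorname{Fix}(U_i)),\qquad d_{t+j}(x)=\frac{\operatorname{dist}(Ax,\operatorname{Fix}(T_j))}{\|A\|}.$$

Each $d_\ell$ is $1$-Lipschitz and vanishes on $\Omega$. Apply Definition 2.1 with the fixed point nearest to $z$, respectively to $Az$. This gives, for all $x,z\in H_1$ and $1\le\ell\le m$,

$$\|F_\ell x\|\le\rho_\ell(x),\qquad 2\langle F_\ell x,x-z\rangle\ge\rho_\ell(x)^2-2\rho_\ell(x)d_\ell(z).\tag{2.1}$$

We call the *problem* strictly pseudocontractive if the $U_i$ and $T_j$ are strictly pseudocontractive with constants $\beta$ and $\mu$. In that case

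$$2\langle F_\ell x-F_\ell y,x-y\rangle\ge\|F_\ell x-F_\ell y\|^2,\tag{2.2}$$

so each $F_\ell$ is $2$-Lipschitz.

**Definition 2.2.** Fix $\varepsilon\in(0,1)$. A *step* is a mapping $G=I-\sum_\ell\omega_\ell F_\ell$ with $\omega_\ell\ge0$ and $|\omega|:=\sum_\ell\omega_\ell\le1-\varepsilon$. Let $w\in(0,\infty)^m$ and $W=|w|$. A *$w$-sweep* is a composition $S=G_p\cdots G_1$ of finitely many steps whose weight vectors $\omega^1,\dots,\omega^p$ add up to $w$. For $x\in H_1$ we write $x^0=x$, $x^i=G_ix^{i-1}$ and
$$s(x)=\sum_{i,\ell}\omega^i_\ell\,\rho_\ell(x^{i-1})^2 .$$

**Lemma 2.3.** *Let $G$ be a step, $S$ a $w$-sweep, $q\in\Omega$ and $x,y,z\in H_1$. Then*

(i) $\|Gx-z\|^2\le\|x-z\|^2-\varepsilon\sum_\ell\omega_\ell\rho_\ell(x)^2+2\sum_\ell\omega_\ell\rho_\ell(x)d_\ell(z)$;

(ii) $\|Sx-q\|^2\le\|x-q\|^2-\varepsilon s(x)$ *and* $d(Sx)^2\le d(x)^2-\varepsilon s(x)$;

(iii) $\|x^n-x\|\le\sum_{i,\ell}\omega_\ell^i\|F_\ell x^{i-1}\|\le\sqrt{Ws(x)}$ *for* $0\le n\le p$;

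(iv) *under (2.2),* $\|Gx-Gy\|^2\le\|x-y\|^2-\varepsilon\sum_\ell\omega_\ell\|F_\ell x-F_\ell y\|^2$.

*Proof.* For any vectors $v_\ell$ we have $\|\sum\omega_\ell v_\ell\|^2\le(1-\varepsilon)\sum\omega_\ell\|v_\ell\|^2$. Expanding the squares and using (2.1) or (2.2) gives (i) and (iv). Summing (i) with $z=q$, and then choosing $q=P_\Omega x$, gives (ii). Part (iii) follows from the triangle and Cauchy–Schwarz inequalities. □

## 3. Comparison of iterative algorithms for the SCFPP (1.1)

**Algorithm 3.1** (Iteration in an arbitrary order). Given $x_0\in H_1$, set $x_k=S_kx_{k-1}$ for $k\ge1$, where each $S_k$ is a $w$-sweep.

Suppose that $0<\alpha<1-\beta$ and $0<\gamma<(1-\mu)/\|A\|^2$, and take $\varepsilon$ small enough. Then $tr$ iterations of (1.2) form a $w$-sweep with
$$w_i=\frac{tr\,\alpha\,\xi_i}{1-\beta},\qquad w_{t+j}=\frac{tr\,\gamma\|A\|^2\eta_j}{1-\mu},$$
where $\xi_i=1/t$ or $\eta_j=1/r$ under cyclic control. With uniform weights, all four algorithms have the same $w$. Algorithm 3.1 also allows blocks, and a new order in every sweep.

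Fix a closed ball $B$ of radius $R$ centred at a point of $\Omega$. By Lemma 2.3(i), every step maps $B$ into itself and does not increase $d$.

**Definition 3.2.** For $\delta>0$, the *halving time* $h_w^+(\delta)$ is the least $k\ge0$ such that
$$d(S_k\cdots S_1x)\le\tfrac12d(x)$$
for every $x\in B$ with $d(x)\ge\delta$ and **every** choice of $w$-sweeps. We define $h_w^-(\delta)$ in the same way, but require only **some** choice of sweeps, which may depend on $x$. The *iteration numbers* $N_w^\pm(\delta)$ are defined likewise by the requirement $d(S_k\cdots S_1x)\le\delta$ for all $x\in B$. The value is $\infty$ if there is no such $k$.

Thus $h_w^-$ describes the best order and $h_w^+$ the worst. The halving time $h_S$ for the powers of a single sweep $S$ lies between them. The definitions give

$$h_w^-(\delta)\le N_w^-(\delta/2),\qquad N_w^+(\delta)\le\sum_{j\ge0}h_w^+(2^j\delta).\tag{3.1}$$

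**Lemma 3.3.** *Let $a>0$. Suppose that any $k$ consecutive $w$-sweeps multiply $d(x)^2$ by at most $1-a$ whenever $x\in B$ and $d(x)\ge\delta/2$. Then $h_w^+(\delta)\le k\lceil 3/(2a)\rceil$.*

*Proof.* Start with $d(x)\ge\delta$ and apply $\lceil3/(2a)\rceil$ groups of $k$ sweeps. Either the distance falls below $\delta/2\le d(x)/2$, or its square is multiplied by at most $e^{-3/2}<1/4$. □

The next lemma is the key estimate. Its proof replays the values recorded during one sweep in the order of the other. Auxiliary sequences of a similar kind occur in perturbed iterate analysis [11].

**Lemma 3.4.** *Let the problem be strictly pseudocontractive, let $S,S'$ be $w$-sweeps, and put $K=2W/\varepsilon$. For all $x,y\in H_1$ and $q\in\Omega$,*

$$\|S'y-Sx\|^2+K^2\|Sx-q\|^2\le\|y-x\|^2+K^2\|x-q\|^2.\tag{3.2}$$

*Proof.* Use the notation of Definition 2.2 for $S$, and put
$$L=\sqrt{Ws(x)},\qquad g_\ell=\frac1{w_\ell}\sum_i\omega_\ell^iF_\ell x^{i-1}.$$
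Then $Sx=x-\sum_\ell w_\ell g_\ell$, and $\sum_\ell w_\ell\|g_\ell\|\le L$ by Lemma 2.3(iii).

Let $S'=G'_{p'}\cdots G'_1$ have weight vectors $\nu^1,\dots,\nu^{p'}$. Define $y^0=y$, $z^0=x$ and
$$y^n=G_n'y^{n-1},\qquad z^n=z^{n-1}-\sum_\ell\nu_\ell^ng_\ell .$$
The two sweeps have the same total weights, so $z^{p'}=Sx$. All the points $x^i$ and $z^n$ lie within distance $L$ of $x$.

Fix $n$ and write
$$e=y^{n-1}-z^{n-1},\qquad D_{\ell i}=F_\ell y^{n-1}-F_\ell x^{i-1},\qquad c_{\ell i}=\nu_\ell^n\omega_\ell^i/w_\ell .$$
Then $y^n-z^n=e-\sum c_{\ell i}D_{\ell i}$ and $\sum c_{\ell i}=|\nu^n|\le1-\varepsilon$. By (2.2),
$$2\langle D_{\ell i},e\rangle=2\langle D_{\ell i},y^{n-1}-x^{i-1}\rangle+2\langle D_{\ell i},x^{i-1}-z^{n-1}\rangle\ge\|D_{\ell i}\|^2-4L\|D_{\ell i}\|.$$
Also $\|\sum c_{\ell i}D_{\ell i}\|^2\le(1-\varepsilon)\sum c_{\ell i}\|D_{\ell i}\|^2$. Therefore
$$\|y^n-z^n\|^2\le\|e\|^2+\sum c_{\ell i}\big(4L\|D_{\ell i}\|-\varepsilon\|D_{\ell i}\|^2\big)\le\|e\|^2+\frac{4L^2}{\varepsilon}|\nu^n|.$$
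Summing over $n$ gives $\|S'y-Sx\|^2\le\|y-x\|^2+4W^2s(x)/\varepsilon$. Now apply Lemma 2.3(ii). □

**Theorem 3.5.** *Let the problem be strictly pseudocontractive, and let $\{x_k\}$ and $\{y_k\}$ be generated by Algorithm 3.1 with the same $w$ and with $x_0=y_0=x$. Then, for all $k$,*

$$\|x_k-y_k\|^2\le K^2\big(d(x)^2-d(x_k)^2\big).\tag{3.3}$$

*Moreover, with $n_w=\lceil6(K+1)^2\rceil$,*

$$h_w^+(\delta)\le n_w\,h_w^-(\delta/2)\qquad\text{for all }\delta>0.\tag{3.4}$$

*Proof.* Iterate (3.2) with $q=P_\Omega x$, and use $\|x_k-q\|\ge d(x_k)$. This proves (3.3).

Suppose that $k=h_w^-(\delta/2)$ is finite. Let $x\in B$ with $d(x)\ge\delta/2$, and let $x_k$ be obtained from $x$ by arbitrary $w$-sweeps. Choose the sweeps for $y_k$ so that $d(y_k)\le d(x)/2$. Define $v\in[0,1]$ by $d(x_k)^2=(1-v^2)d(x)^2$. By (3.3),
$$1-v\le\sqrt{1-v^2}=\frac{d(x_k)}{d(x)}\le\frac12+Kv.$$
Hence $v^2\ge1/(4(K+1)^2)$, and Lemma 3.3 gives (3.4). □

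The constant depends only on $W$ and $\varepsilon$. To compare proportional weights, let $\Phi^w_\tau$ be the flow of $y'=-\sum_\ell w_\ell F_\ell y$. Let $\tau_w(\delta)$ be the least $\tau\ge0$ such that $d(\Phi^w_\tau x)\le d(x)/2$ for all $x\in B$ with $d(x)\ge\delta$.

**Corollary 3.6.** *Let the problem be strictly pseudocontractive. Then*

$$h_w^+(\delta)\le n_w\lceil\tau_w(\delta/2)\rceil,\qquad\tau_w(\delta)\le n_wh_w^-(\delta/2).\tag{3.5}$$

*If $w'$ is a positive multiple of $w$, there is a constant $C=C(w,w',\varepsilon)$ such that*

$$h_{w'}^+(\delta)\le Ch_w^-(\delta/4),\qquad N_{w'}^+(\delta)\le C\sum_{j\ge0}N_w^-(2^{j-3}\delta).\tag{3.6}$$

*In particular, consider the four algorithms (1.2) with the same $\alpha,\gamma$ and uniform weights, and put $E(k)=\sup_{x_0\in B}d(x_k)$.*

(i) *If $E(k)=O(k^{-\theta})$ for one of them, where $\theta>0$, then the same holds for all four.*

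(ii) *If $E(k)=O(e^{-ck})$ for one of them, where $c>0$, then $E(k)=O(e^{-c'\sqrt k})$ for all four, with some $c'>0$.*

*Proof.* The map $\Phi_1^w$ is the pointwise limit of the Euler maps $(I-n^{-1}\sum w_\ell F_\ell)^n$, and these are $w$-sweeps for large $n$. So (3.2) holds with either sweep replaced by $\Phi_1^w$. The flow also preserves $B$ and does not increase $d$. The proof of Theorem 3.5 therefore gives (3.5).

Since $\tau_{\lambda w}=\tau_w/\lambda$, the first bound in (3.6) follows. The second follows from (3.1).

In case (i) we have $N_w^-(\delta)=O(\delta^{-1/\theta})$, and the sum in (3.6) is dominated by a geometric series. In case (ii) it has $O(\log(1/\delta))$ nonzero terms, each of size $O(\log(1/\delta))$. □

**Remark 3.7.** By (3.5), the rate of every order can be read from one differential equation. For example, suppose that
$$\sum_\ell w_\ell\langle F_\ell x,x-P_\Omega x\rangle\ge c\,d(x)^p\quad\text{on }B,\qquad p>2 .$$
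Along the flow we have $d'\le-cd^{p-1}$, so $\tau_w(\delta)=O(\delta^{2-p})$. Hence every order has the rate $O(k^{-1/(p-2)})$. The standard analysis [4] of the Hölder error bound implied by this assumption gives half of this exponent.

We next consider random control. Let $X_k$ be obtained from $X_0=x$ by $k$ steps with independent, identically distributed weight vectors of mean $\nu\in(0,\infty)^m$. Let $h_{\rm ran}(\delta)$ be the least $k$ such that $\mathbb E\,d(X_k)^2\le d(x)^2/4$ for all $x\in B$ with $d(x)\ge\delta$.

**Theorem 3.8.** *Let the problem be strictly pseudocontractive, and let $\bar G=I-\sum\nu_\ell F_\ell$ be the corresponding simultaneous step. With $n=\lceil8(1+2/\varepsilon)^2\rceil$,*
$$h_{\bar G}(\delta)\le n\,h_{\rm ran}(\delta/2),\qquad h_{\rm ran}(\delta)\le n\,h_{\bar G}(\delta/4).$$

*Proof.* Let $G$ be the random step and put $\sigma(x)=\sum\nu_\ell\|F_\ell x\|^2$. The vector $Gx-\bar Gx$ has mean zero and second moment at most $\sigma(x)$. Since $\bar G$ is nonexpansive,
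$$\mathbb E\|Gx-\bar Gy\|^2\le\|x-y\|^2+\sigma(x).$$

Next write $Gx-Gy=x-y-Z$ and $Y=Gy-\bar Gy$. Lemma 2.3(iv) gives $\|Gx-Gy\|^2\le\|x-y\|^2-\varepsilon\|Z\|^2$. Moreover,
$$2\,\mathbb E\langle Gx-Gy,Y\rangle=-2\,\mathbb E\langle Z,Y\rangle\le\varepsilon\,\mathbb E\|Z\|^2+\sigma(y)/\varepsilon .$$
Hence we also have $\mathbb E\|Gx-\bar Gy\|^2\le\|x-y\|^2+2\sigma(y)/\varepsilon$.

Iterate these two bounds and use Lemma 2.3(i) with $z=P_\Omega x$. We obtain
$$\mathbb E\|X_k-\bar G^kx\|^2\le\frac4{\varepsilon^2}\min\big\{d(x)^2-\mathbb E\,d(X_k)^2,\ d(x)^2-d(\bar G^kx)^2\big\}.$$

Put $a=1/(4(1+2/\varepsilon)^2)$. Argue as in Theorem 3.5, using the triangle inequality in $L^2$. If one method halves the distance from $x$ in $k$ steps, then the other multiplies its mean square by at most $1-a$. The first assertion now follows as in Lemma 3.3.

For the second, let $k=h_{\bar G}(\delta/4)$. For every $x\in B$ we have $\mathbb E\,d(X_k)^2\le(1-a)d(x)^2+a\delta^2/16$. Iterating $n=\lceil2/a\rceil$ times gives
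$$\mathbb E\,d(X_{nk})^2\le e^{-2}d(x)^2+\delta^2/16\le d(x)^2/4\qquad\text{when }d(x)\ge\delta.\qquad\square$$

The constant in Theorem 3.8 does not depend on the number of mappings. We now turn to arbitrary weights and wider classes of mappings.

**Theorem 3.9.** *Let $w,w'\in(0,\infty)^m$ and $k=h_w^-(\delta/2)$.*

(i) *If the problem is strictly pseudocontractive, then $h_{w'}^+(\delta)\le Ck^2$.*

(ii) *If all the $F_\ell$ are $\Lambda$-Lipschitz, then $h_{w'}^+(\delta)\le Ce^{2\Lambda Wk}$.*

*Here $C$ depends only on $w,w',\varepsilon$, and also on $\Lambda$ in (ii).*

*Proof.* We may assume that $1\le k<\infty$. Put $f(x)=\max_\ell\|F_\ell x\|$, and take $\Lambda=2$ in case (i).

For a $w'$-sweep $S'$, with $W'=|w'|$, Lemma 2.3(iii) gives
$$\|F_\ell x\|\le\rho_\ell(x^{i-1})+\Lambda\sqrt{W's(x)}.$$
Averaging over $i$ with weights $\omega^i_\ell/w'_\ell$ yields $\|F_\ell x\|\le\big((w_\ell')^{-1/2}+\Lambda\sqrt{W'}\big)\sqrt{s(x)}$. By Lemma 2.3(ii), there is $c=c(w',\varepsilon,\Lambda)>0$ with

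$$d(S'x)^2\le d(x)^2-cf(x)^2.\tag{3.7}$$

Now let $x\in B$ with $d(x)\ge\delta/2$. Some $k$ consecutive $w$-sweeps take $x$ to a point $y$ with $d(y)\le d(x)/2$, and so $\|y-x\|\ge d(x)/2$.

In case (i), steps are nonexpansive, so $\|Gz-x\|\le\|z-x\|+|\omega|f(x)$ for every $z$. Thus $\|y-x\|\le Wkf(x)$.

In case (ii), we have
$$\|Gz-x\|+f(x)/\Lambda\le(1+\Lambda|\omega|)\big(\|z-x\|+f(x)/\Lambda\big).$$
Thus $\|y-x\|\le e^{\Lambda Wk}f(x)/\Lambda$.

Insert the resulting lower bounds for $f(x)$ into (3.7) and apply Lemma 3.3. □

Finally, suppose that the mappings are individually *linearly regular* on $B$ (compare [5]), that is, $d_\ell\le\kappa\rho_\ell$ on $B$ for some $\kappa>0$ and all $\ell$. This requires neither continuity nor any regularity of the intersection $\Omega$. Put
$$D(x)=\max_\ell d_\ell(x),\qquad\chi(\delta)=\sup\{d(x)^2/D(x)^2:\ x\in B,\ d(x)\ge\delta\},$$
with $\sup\emptyset=0$.

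**Theorem 3.10.** *Under this assumption there is a constant $C=C(w,\varepsilon,\kappa)$ such that*
$$\frac{\varepsilon}{4W}\chi(\delta)\le h_w^-(\delta)\le h_w^+(\delta)\le C\chi(\delta/2).$$
*In particular, $h^+_{w'}(\delta)\le C'h_w^-(\delta/2)$ for all weights $w,w'$, with $C'=C'(w,w',\varepsilon,\kappa)$.*

*Proof.* Lemma 2.3(i) gives $\|Gz-x\|^2\le\|z-x\|^2+|\omega|D(x)^2/\varepsilon$. (Inequalities of this type are familiar from online learning [9].) So $k$ sweeps move $x$ by at most $\sqrt{Wk/\varepsilon}\,D(x)$. Halving requires a displacement of at least $d(x)/2$, which proves the lower bound.

For $x\in B$ we have $d_\ell(x)\le\kappa\rho_\ell(x^{i-1})+\sqrt{Ws(x)}$. Averaging over $i$ as before gives $d(Sx)^2\le d(x)^2-cD(x)^2$, with $c=c(w,\varepsilon,\kappa)>0$. Since $D\le d$, we have $\chi\ge1$ unless the defining set is empty. Lemma 3.3 now gives the upper bound. □

Metric projections satisfy the assumption with $\beta=\mu=0$ and $\kappa=1$. Theorem 3.10 thus determines the halving time, up to constants, for every consistent multiple-set split feasibility problem. This includes the test problem of [20].

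## 4. Examples

In this section $A=I$, $\beta=\mu=0$, and $B$ is the closed unit ball centred at $0$.

Examples 4.1, 4.4 and 4.5 use $t=r=2$, $\alpha=\gamma$ and uniform weights. Given two mappings $V_1,V_2$, we take $I+(V_i-I)/\alpha$, $i=1,2$, as one of the two families. The other family consists of identities. Each algorithm (1.2) then iterates one of the maps
$$\mathsf C=V_2V_1\quad\text{(two iterations)},\qquad\mathsf M=\tfrac12(V_1+V_2)\quad\text{(one iteration)}.$$
Any two of the four algorithms differ on at least one family, so it suffices to compare $\mathsf C$ with $\mathsf M$.

**Example 4.1** (Corollary 3.6(ii) is sharp). *There is a problem with nonexpansive mappings and $\Omega=\{0\}$ such that $\sup_{v\in B}\|\mathsf M^kv\|=O(e^{-ck})$ for some $c>0$, while $\|\mathsf C^kv\|\ge256^{-\sqrt{2k}-2}$ for one $v\in B$ and all $k$.*

For $j\ge1$ put
$$\lambda_j=\frac1{272j},\qquad a_j=\frac{\sqrt{\lambda_j}}4,\qquad b_j=256^{-j},$$
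and put $a_0=z_0=0$. Let $[\cdot]_j$ be the projection onto $[0,b_j]$. For $v=(x,z)\in\ell^2\times\ell^2$, define coordinatewise

$$V_1v=\Big(\big[(1-\lambda_j)x_j-\lambda_jb_j\big]_j,\ \ \tfrac12z_j+a_jx_j\Big)_{j\ge1},$$
$$V_2v=\Big(\big[(1-\lambda_j)x_j+a_{j-1}z_{j-1}-\lambda_jb_j\big]_j,\ \ \tfrac12z_j-a_jx_j\Big)_{j\ge1}.$$

Let $L_i$ be the linear map obtained from $V_i$ by dropping the brackets and the constant terms. Use $|a_{j-1}x_jz_{j-1}|\le2a_{j-1}^2x_j^2+z_{j-1}^2/8$ and $a_{j-1}^2\le\lambda_j/8$. For $i=1,2$ this gives
$$\langle L_iv,v-L_iv\rangle\ge\sum_j\Big[\big(\lambda_j(1-\lambda_j)-2a_{j-1}^2-a_j^2\big)x_j^2+\big(\tfrac18-a_j^2\big)z_j^2\Big]\ge0.$$
So $V_i$ is a composition of two firmly nonexpansive maps. Such a composition has the form $\frac13I+\frac23U$ with $U$ nonexpansive [3]. We take $\alpha=2/3$. Note that $V_i0=0$.

*The simultaneous orbit.* Write $\mathsf M^kv=(x^k,z^k)$, where $v\in B$. Then $z^k=2^{-k}z^0$, and $0\le x_j^k\le b_j$ for $k\ge1$. If $k\ge18j$, then $2^{-k}\le\lambda_jb_j/2$, and so
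$$x_j^{k+1}\le\max\{x_j^k-\lambda_jb_j/2,\,0\}.$$
Hence $x_j^k=0$ for $k\ge562j$. It follows that $\|\mathsf M^kv\|\le2^{-k}+2\cdot256^{-k/562}$. Since $\Omega$ is convex, $\Omega=\{0\}$.

*The cyclic orbit.* Take $v=((b_j),0)$, and now write $\mathsf C^kv=(x^k,z^k)$. After every application of $V_1$ or $V_2$ we have $0\le x_j\le b_j$ and $|z_j|\le2a_jb_j$. So one application of $\mathsf C$ lowers $x_j$ by at most
$$4\lambda_jb_j+2a_{j-1}^2b_{j-1}\le68\lambda_jb_j=b_j/(4j),$$
where the second term is absent for $j=1$.

We claim that $x_j^k=b_j$ for $k\le k_j:=j(j-1)/2$. This is clear for $j=1$. If it holds for $j$, then $x_j^k\ge\frac34b_j$ for $k\le k_j+j=k_{j+1}$.

Let $\zeta^k=\frac12z_j^k+a_jx_j^k$ be the $z_j$-coordinate of $V_1\mathsf C^kv$. For $k\le k_{j+1}$, the inequality $z_j^k\ge-a_jb_j$ implies $\zeta^k\ge a_jb_j/4$. This in turn implies $z_j^{k+1}\ge-a_jb_j$. As $z_j^0=0$, the bound on $\zeta^k$ holds throughout this range.

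Thus, before projecting, $V_2$ adds to $x_{j+1}$ the amount
$$a_j\zeta^k\ge\lambda_jb_j/64\ge4\lambda_{j+1}b_{j+1}.$$
This offsets all the other losses of $x_{j+1}$ in one application of $\mathsf C$. Hence $x^k_{j+1}=b_{j+1}$ for $k\le k_{j+1}$, and the claim follows. Taking $j=\lceil\sqrt{2k}\rceil+1$ gives the stated lower bound.

**Example 4.2** (The factor of order $W^2$ in (3.4) is needed). This is the linear example of Sun and Ye [15], written in terms of projections. Let $e_0,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+1}$. For $0<\theta<1$ put
$$a_\ell=\sqrt{1-\theta^2}\,e_0+\theta e_\ell,\qquad F_\ell=2\langle a_\ell,\cdot\rangle a_\ell .$$
Each $I-F_\ell$ is a reflection. Take $\varepsilon=w_\ell=1/2$, so that $W=m/2$, and let $\delta\le1$.

The Gram matrix of the $a_\ell$ has its spectrum in $[\theta^2,m]$. So the sweep of $m$ equal simultaneous steps has halving time at most $\lceil\theta^{-2}\ln2\rceil$.

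For the cyclic sweep, extend $a_\ell$ periodically in $\ell$ and complexify the space. Suppose that $|\zeta|<1$ and
$$\frac{1-\theta^2}{1-\zeta}+\frac{\theta^2}{1-\zeta^m}=1 .$$
Then the points $\sum_{i\ge k}\zeta^ia_i$, $k\ge1$, form an orbit of cyclic projections, and $\zeta^m$ is an eigenvalue of the sweep on $\Omega^\perp$. For small $\theta$, the implicit function theorem gives a root near $e^{2\pi i/m}$ with
$$\zeta^m=1-\theta^2(1-e^{-2\pi i/m})+O(\theta^4),$$
and this root satisfies $|\zeta|<1$. As $\theta\to0$, the ratio of the two halving times therefore has lower limit at least $1/(1-\cos(2\pi/m))\ge2W^2/\pi^2$.

**Example 4.3** (Theorem 3.9(i) is sharp for every non-proportional pair of weights). Let $w,w'$ be non-proportional. Choose $c_\ell\in[-1,1]$ with $\sum w'_\ell c_\ell=0$ and $\sigma:=\sum w_\ell c_\ell\ne0$. In $\mathbb R^2$, let $J$ be the rotation by $\pi/2$ and $P$ the projection onto the second axis. For $0<\theta<1$ put
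$$F_\ell=\tfrac13(\theta^2I+\theta c_\ell J+\theta P).$$
Then
$$\|F_\ell x\|^2\le\tfrac13\big(2\theta^2\|x\|^2+\theta\|Px\|^2\big)\le2\langle F_\ell x,x\rangle .$$
So $I-F_\ell$ is nonexpansive, and $\Omega=\{0\}$.

On the first axis, $\Phi_\tau^{w'}$ is multiplication by $e^{-|w'|\theta^2\tau/3}$. On the other hand,
$$\|\Phi^w_\tau\|\le\|e^{-\theta\tau(\sigma J+WP)/3}\|,$$
and the matrix $\sigma J+WP$ has positive trace and determinant. By (3.5), for $\delta\le1/2$,
$$h_w^+(\delta)\le C\theta^{-1},\qquad h_{w'}^-(\delta)\ge c\theta^{-2},$$
with constants independent of $\theta$ and $\delta$. The two methods use the same mappings, so no error bound for the residuals $\rho_\ell$ can distinguish them.

**Example 4.4** (The exponential gap in Theorem 3.9(ii) occurs, even with equal weights). Identify $\mathbb R^2$ with $\mathbb C$ and take $\alpha=1/2$. Write $\psi=\arg x$, and let $|\psi|_\circ$ be the distance from $\psi$ to $2\pi\mathbb Z$. For $0<\theta\le1/10$ and $\sigma\in\{0,\theta\}$ put
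$$b_1(\psi)=\theta+\tfrac14|\psi|_\circ,\qquad b_2(\psi)=-\theta+\tfrac14|\psi-\sigma|_\circ,\qquad\varrho=\min\{\cos b_1,\cos b_2\},$$
$$V_jx=\varrho(\psi)e^{ib_j(\psi)}x,\qquad V_j0=0 .$$
We have $0<\varrho<1$ and $|2\varrho e^{ib_j}-1|^2=1-4\varrho(\cos b_j-\varrho)\le1$. So $2V_j-I$ is quasi-nonexpansive, with fixed point set $\{0\}$. Its Lipschitz constant is bounded independently of $\theta$.

The maps $\mathsf M$ and $\mathsf C$ advance the argument by
$$\tfrac18\big(|\psi|_\circ+|\psi-\sigma|_\circ\big)\qquad\text{and}\qquad\tfrac14\big(|\psi|_\circ+|\psi+b_1(\psi)-\sigma|_\circ\big),$$
respectively. Call $\mathsf M$ slow if $\sigma=0$, call $\mathsf C$ slow if $\sigma=\theta$, and call the other map fast.

The slow map preserves the ray $\psi=0$ and acts on it by a factor of at least $1-2\theta^2$. Its halving time is at least $c\theta^{-2}$ for $\delta\le1$.

For $\psi\in(-1,1)$, the fast map advances $\psi$ by at least $\max\{|\psi|,\theta\}/8$ and by less than $1$. So it reaches the region $|\psi|_\circ\ge1$ within $O(\log(1/\theta))$ applications. There it multiplies the modulus by at most $\cos(1/4)$, and it never increases the modulus. Its halving time is $O(\log(1/\theta))$.

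Thus any of the four algorithms can be exponentially slower than any other.

**Example 4.5** (No bound holds for demiclosed demicontractive mappings). *Let $1\ge p_0>p_1>\cdots$ tend to zero, and choose an ordered pair of distinct algorithms (1.2). There is a problem on $\mathbb R$, with demiclosed quasi-nonexpansive mappings and $\Omega=\{0\}$, for which the first algorithm halves every distance within three iterations, while the second generates $x_k=p_k$ from $x_0=p_0$.*

Take $\alpha=1/2$, and put $V_ix=x/2$ except at the points specified below.

To make $\mathsf C$ slow, set $V_1p_k=p_{k+1}$ for even $k$ and $V_2p_k=p_{k+1}$ for odd $k$. No point is exceptional for both maps, so $|\mathsf Mx|\le\frac34|x|$.

To make $\mathsf M$ slow, choose $\sigma_k>0$ with $p_{k+1}\pm\sigma_k\in(p_{k+2},p_k)$. Set $V_1p_k=p_{k+1}+\sigma_k$ and $V_2p_k=p_{k+1}-\sigma_k$. Then $\mathsf Mp_k=p_{k+1}$. Since $V_1p_k$ is never exceptional, $|\mathsf Cx|\le\frac12|x|$.

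In both cases $V_ix$ lies strictly between $0$ and $x$ for $x\ne0$. Hence $2V_i-I$ is quasi-nonexpansive, with fixed point set $\{0\}$. It is demiclosed, because the exceptional points accumulate only at $0$.

## 5. Conclusion

We have determined how much the control can affect the speed of the iteration (1.2) on a fixed consistent problem. For strictly pseudocontractive mappings with given total weights, the order changes halving times only by a constant factor, up to a fixed change of scale. It therefore cannot change a polynomial rate. Changing the proportions of the weights can produce a quadratic gap. For Lipschitz demicontractive mappings the order alone can produce an exponential gap, and for the discontinuous mappings admitted in [20] the gap can be arbitrary.

These comparisons concern the distance to the solution set, in the worst case over a ball. From a single initial point we claim only the estimate (3.3), and we have not compared stopping rules based on residuals.

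## References

[1] C. Bargetz, S. Reich, R. Zalas, *Convergence properties of dynamic string-averaging projection methods in the presence of perturbations*, Numer. Algorithms, **77** (2018), 185–209.

[2] H. H. Bauschke, J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38** (1996), 367–426.

[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, (2011).

[4] J. M. Borwein, G. Li, M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim., **27** (2017), 1–33.

[5] A. Cegielski, S. Reich, R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim., **28** (2018), 1508–1532.

[6] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

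[7] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems, **21** (2005), 2071–2084.

[8] Y. Censor, A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16** (2009), 587–600.

[9] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer, *Online passive-aggressive algorithms*, J. Mach. Learn. Res., **7** (2006), 551–585.

[10] D. R. Luke, M. Teboulle, N. H. Thao, *Necessary conditions for linear convergence of iterated expansive, set-valued mappings*, Math. Program., **180** (2020), 1–31.

[11] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan, *Perturbed iterate analysis for asynchronous stochastic optimization*, SIAM J. Optim., **27** (2017), 2202–2229.

[12] A. Moudafi, *The split common fixed point problem for demicontractive mappings*, Inverse Problems, **26** (2010), 6 pages.

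[13] J. Peypouquet, S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., **17** (2010), 1113–1163.

[14] S. Reich, R. Zalas, *Comparing the methods of alternating and simultaneous projections for two subspaces*, arXiv:2306.12219, (2023).

[15] R. Sun, Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program., **185** (2021), 487–520.

[16] Y.-C. Tang, J.-G. Peng, L.-W. Liu, *A cyclic algorithm for the split common fixed point problem of demicontractive mappings in Hilbert spaces*, Math. Model. Anal., **17** (2012), 457–466.

[17] Y.-C. Tang, J.-G. Peng, L.-W. Liu, *A cyclic and simultaneous iterative algorithm for the multiple split common fixed point problem of demicontractive mappings*, Bull. Korean Math. Soc., **51** (2014), 1527–1538.

[18] F.-H. Wang, H.-H. Cui, *Convergence of a cyclic algorithm for the split common fixed point problem without continuity assumption*, Math. Model. Anal., **18** (2013), 537–542.

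[19] F.-H. Wang, H.-K. Xu, *Cyclic algorithms for split feasibility problems in Hilbert spaces*, Nonlinear Anal., **74** (2011), 4105–4111.

[20] C. Zong, Y. Tang, *Iterative methods for solving the split common fixed point problem of demicontractive mappings in Hilbert spaces*, J. Nonlinear Sci. Appl., **11** (2018), 960–970.
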